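# Every Non-Linear Feature Transform Makes Strategic Classification Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for strategic classification under norm costs are known mainly for linear classifiers. We show that this restriction is forced. Let $\phi$ be any locally Lipschitz, piecewise analytic function, such as a square, a sigmoid or a ReLU, and consider classifiers that are linear in $\phi(x_1),\dots,\phi(x_d)$. Without strategic users, fitting such a classifier is a linear program. With them, the class is efficiently learnable *if and only if $\phi$ is affine*, assuming that Learning with Errors is hard. This holds for every budget and every $\ell_p$ cost with $1<p<\infty$, on realizable data, and for improper learners. For statistical-query algorithms we prove an unconditional lower bound of $2^{\Omega(d^{1/4})}$. For the $\ell_2$ cost we also classify all finite-dimensional feature spaces that are invariant under rigid motions, and again only linear classifiers are tractable. The main tool is an expressivity theorem: given any non-linearity, the way a user divides her budget among features can compute an arbitrary function of a hidden sum.

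## 1 Introduction

In strategic classification, users learn which classifier has been deployed and alter their features, at a cost, in order to be accepted [8]. The learner must therefore reason about the *effective classifier*, which labels each user by the best outcome within her reach. For linear classifiers and norm costs this is easy. The effective classifier is a shifted halfspace, so one can learn as usual and then shift back.

Trachtenberg and Rosenfeld [15] began a systematic study of the non-linear case. They showed that strategic responses deform decision boundaries and can raise or lower the complexity of a class. They conjectured that learnability is preserved, and left open the design of a principled learning algorithm. The statistical question has since been addressed by Filmus et al. [5]: the conjecture fails in general, but holds for classes defined by arithmetic and exponentiation. For the algorithmic question there are now gradient-based methods [7], but no general guarantee. We ask which non-linear classes can be learned efficiently.

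The question is informative only for classes that are easy in the standard setting. The usual way to obtain one is to fix a feature map and learn a linear rule on top of it. We settle the question for two basic families of this kind.

1. **Additive classes.** The score is $\sum_i w_i\phi(x_i)-b$ for a fixed transform $\phi$. Strategic learning is efficient exactly when $\phi$ is affine (Thm. 2). Otherwise it is hard even to predict, slightly better than chance, which users can get accepted.
2. **Invariant classes.** The scores form a finite-dimensional space closed under rigid motions, as with polynomial kernels. There are three cases (Thm. 3). Halfspaces are easy. For balls, the effective classifier is easy to learn, but strategic learning is NP-hard. For every other class, prediction is already hard.

The hardness does not rely on noisy labels, unknown costs, large budgets or difficult best responses. It already appears for the convex acceptance regions $\sum_i w_ix_i^2\le 1$ with $w\ge0$, where the best response is a convex program and polynomially many samples suffice [5].

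We proceed from single users to classifiers and then to classes. A user's response is governed by one number, the price she assigns to movement. For a linear classifier all users have the same price. With any non-linearity the price depends on the features, and we show how to make it record a count. This determines a large family of effective classifiers, from which the results on classes follow.

## 2 Related work

Hardt et al. [8] give an efficient algorithm for separable costs, and prove NP-hardness when the cost is an arbitrary metric supplied as input. Sundaram et al. [14] learn linear classifiers efficiently under a shared seminorm cost, and prove NP-hardness when costs or preferences vary across users. Here all users share one fixed norm and one preference, and only the class varies. The complexity bounds of [15, 5] concern samples rather than computation. Geary, Gao and Gouk [7] use Lagrangian duality to compute non-linear responses. We use the same duality to prove lower bounds. In adversarial learning, Awasthi et al. [2] turn algorithms for finding perturbations of quadratic classifiers into robust learners; our results show that easy responses do not suffice in the strategic setting. The passage from our expressivity theorem to hardness follows known arguments: those of Kearns and Valiant [10] and Klivans and Sherstov [11] for cryptographic hardness, and those of [9, 3] for statistical queries. The reduction for balls follows the idea behind the NP-hardness of norm maximization over polytopes [4].

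## 3 Preliminaries

Fix rationals $p\in(1,\infty)$ and $\alpha>0$. A user at $x\in\mathbb R^d$ pays $\|x'-x\|_p$ to move to $x'$, and values acceptance at $\alpha$. As in [15], the effective classifier of $h:\mathbb R^d\to\{0,1\}$ is given by
$$h_\Delta(x)=1\iff h(x')=1\text{ for some }x'\text{ with }\|x'-x\|_p\le\alpha .$$
Call $\phi:\mathbb R\to\mathbb R$ *admissible* if it is locally Lipschitz and is real analytic outside a locally finite set. Its additive class is
$$H^\phi_d=\Big\{x\mapsto \mathbb 1\big\{\textstyle\sum_i w_i\phi(x_i)\ge b\big\}: w\in\mathbb R^d,\ b\in\mathbb R\Big\}.$$
All constants may depend on $\phi$, $p$ and $\alpha$.

**Learning tasks.** Examples come from an unknown distribution on *$B$-bit* points, whose coordinates are multiples of $2^{-B}$ in $[-2^B,2^B]$. Labels are $y=h^*_\Delta(x)$ for an unknown $h^*$ in the class, so perfect strategic accuracy is attainable. An algorithm is *efficient* if it runs, and its output can be evaluated, in time $\mathrm{poly}(d,B,1/\varepsilon)$. Probabilities are taken over training and a fresh example.

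- A *strategic learner* outputs any classifier $h$, together with a response rule $r$ satisfying $\|r(x)-x\|_p\le\alpha$. We require $h_\Delta(x)=h(r(x))=y$ with probability at least $1-\varepsilon$.
- A *forecaster* outputs any function $g$ such that $g(x)=y$ with probability at least $1-\varepsilon$.

The rule $r$ expresses that qualified users can find a way to be accepted. Without it, the model would let users solve intractable problems for free. A strategic learner yields the forecaster $h\circ r$, so hardness of forecasting is the stronger conclusion. Our statistical-query bound does not need $r$.

**The linear case.** Halfspaces are efficiently strategically learnable [14]. In our formulation the argument is as follows. The labels are given by a halfspace, so linear programming learns a rule $\mathbb 1\{w^\top x\ge b\}$ with rational coefficients. Adjust $b$ so that $|w^\top x-b|>\eta$ at all $B$-bit points, for some $\eta>0$ of polynomial bit length. Compute a rational $u$ with $\|u\|_p\le\alpha$ that maximizes $w^\top u$ to within $\eta$. Output $h(x)=\mathbb 1\{w^\top x\ge b+w^\top u\}$ and $r(x)=x+u$.

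## 4 Underlying mechanisms

### 4.1 The price of movement

Consider an additive classifier with nonnegative weights. Ignore the coordinates of weight zero, and write $w_i=\omega_i^{p-1}$ for the rest. We call $\omega_i$ the *scale* of coordinate $i$. A user is accepted exactly when her best score
$$V=\max_{\|u\|_p\le\alpha}\sum_i w_i\phi(x_i+u_i)$$
is at least $b$. We replace the budget constraint by a price, parametrized by $\tau>0$:
$$\Phi(\tau,x)=\max_{|u|\le\alpha}\Big\{\phi(x+u)-\frac{|u|^p}{p\tau^{p-1}}\Big\},\qquad F(\tau)=\frac{\alpha^p}{p\tau^{p-1}}+\sum_i\omega_i^{p-1}\Phi(\omega_i\tau,x_i).\tag{1}$$

**Lemma 1.** *We have $V\le F(\tau)$ for all $\tau>0$. If $F'(\tau^*)$ exists and equals zero, then $V=F(\tau^*)$.*

This is standard duality and requires no concavity (Appendix B.1). If $\phi$ is affine, changing $x$ only adds a constant to $F$, so the minimizing $\tau$ carries no information about the user.

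### 4.2 Counting with a single price

A *gadget* consists of three lists of coordinates: a *core* and two *blocks*. Each coordinate has a weight in $(0,1]$. A core coordinate has a fixed value, and a block coordinate has an *off* value and an *on* value. For $z\in\{0,\dots,k\}$, *configuration $z$* consists of

- the core;
- $k$ copies of the first block, of which $z$ are on;
- $k^2$ copies of the second block, of which $z^2$ are on.

Write $V_z$ and $F_z$ for its best score and its function (1).

**Proposition 1.** *Let $\phi$ be admissible and not affine. If $\phi$ is piecewise affine, replace it by a suitable nonzero multiple. Then for every $k\ge3$ and $f:\{0,\dots,k\}\to\{0,1\}$, there are a gadget with $O(k^2)$ coordinates and values of size $O(1)$, and a threshold $b$, such that*
$$(2f(z)-1)(V_z-b)\ge2^{-k^{O(1)}}\qquad\text{for } z=0,\dots,k.$$
*Moreover, each $V_z$ equals $F_z(\tau)$ for some $\tau\in(0,1]$.*

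The idea is to complete a square. Near its minimum, and in a rescaled variable $t$, the function $F$ looks like $t^2$. Switching on a first block adds $-2t$, and switching on a second block adds $1$. Configuration $z$ thus gives $(t-z)^2$, whose minimum value is always zero and whose minimizer is $z$. The core then adds a much smaller term, whose sign near $t=z$ encodes $f(z)$.

The main work is to show that *every* non-affine $\phi$ supplies these terms, using only polynomially many bits of precision. Appendix B.2 treats a curved piece of $\phi$, and Appendix B.3 treats a corner.

### 4.3 Expressible effective classifiers

**Theorem 1.** *Let $\phi$ be admissible and not affine. There is a constant $C$ such that for all $3\le k\le n$, all $d\ge Ck^2n^2$ and all $f:\{0,\dots,k\}\to\{0,1\}$, the following holds. There is a map $\iota:\{0,1\}^n\to[-C,C]^d$, and a classifier $h^S\in H_d^\phi$ for each $k$-element set $S\subseteq[n]$, such that*
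$$h^S_\Delta(x)=f\Big(\sum_{i\in S}\xi_i\Big)\qquad\text{whenever }\|x-\iota(\xi)\|_\infty\le2^{-k^C}.$$
*The map $\iota$ does not depend on $S$. Each of its coordinates is a $k^C$-bit number that depends on at most two bits of $\xi$.*

The proof is in Appendix B.4. Note that $h^S\circ\iota$ is only a degree-two threshold function of $\xi$. Strategic behavior turns it into an arbitrary symmetric function of a hidden set of bits, for example a parity.

## 5 Class-level analysis

### 5.1 Additive classes

A *statistical query* of tolerance $\theta$ returns the mean of a chosen $[-1,1]$-valued function of $(x,y)$, up to an adversarial error of at most $\theta$. This model covers methods that access data only through approximate averages, such as averaged gradients of a strategic loss. An instance has *margin* $\gamma$ if $h^*_\Delta$ is constant within $\ell_\infty$ distance $\gamma$ of each point in the support. The Learning with Errors (LWE) assumption is stated in Appendix A.

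**Theorem 2.** *Let $\phi$ be admissible. If $\phi$ is affine, then $H_d^\phi$ is efficiently strategically learnable. Otherwise the following hold, even for features in $[-C,C]^d$.*

*(a) Under LWE, no polynomial-time forecaster achieves error $\frac12-\frac1{\mathrm{poly}(d)}$. In particular, $H_d^\phi$ is not efficiently strategically learnable.*

*(b) There is $K=2^{\Omega(d^{1/4})}$ such that for every algorithm making at most $K$ statistical queries of tolerance $1/K$, there is an instance on which it reaches strategic error at most $\frac12-\frac1K$ with probability at most $2/K$. Its running time and its output classifier are unrestricted.*

*(c) For every $\gamma(d)\to0$, part (b) holds on instances of margin $\gamma(d)$, with some $K=d^{\omega(1)}$.*

The proof is in Appendix B.5. The lower bounds pass to any class containing $H^\phi_d$. This includes polynomial thresholds of every degree at least two, and additive spline models with even one fixed knot. Part (c) shows that exponentially small margins are not the source of the difficulty.

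One might hope to absorb strategic behavior by enlarging the feature map. The experiments of [15] explore this in the plane, by fitting polynomials of higher degree to effective boundaries. In high dimension the enlargement needed for an exact representation is prohibitive.

**Corollary 1.** *Let $\phi$ be admissible and not affine. Any feature map in which all effective classifiers of $H_d^\phi$ are halfspaces has dimension $2^{\Omega(d^{1/4})}$. Some effective classifier cannot be written as a polynomial threshold of degree $o(d^{1/4})$.*

### 5.2 Invariant classes

Now let $p=2$ and $d\ge2$. An *invariant space* is a finite-dimensional space $\mathcal V$ of continuous functions on $\mathbb R^d$ that contains a non-constant function and is closed under composition with isometries. Its class is $\{\mathbb 1\{g\ge0\}:g\in\mathcal V\}$.

**Theorem 3.** *Every invariant space has one of the following three types. For a sequence of spaces of the same type, one in each dimension, the stated conclusion holds.*

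1. *$\mathcal V$ is the space of affine functions. The class is efficiently strategically learnable.*
2. *$\mathcal V$ is spanned by the affine functions and $\|x\|_2^2$. The class has an efficient forecaster, but no efficient strategic learner unless $\mathrm{NP}=\mathrm{RP}$.*
3. *$\mathcal V$ contains all harmonic polynomials of degree at most two. Parts (a)–(c) of Thm. 2 hold for the class.*

The proof is in Appendix B.6. The theorem bears on the proposal in [15] to learn the effective classifier first and then invert the map $h\mapsto h_\Delta$. For type 3 the first step is hard. For type 2 the first step is easy, but passing from its result to a usable classifier is hard.

## 6 Discussion

In standard learning, a fixed feature transform is computationally free. In the two families studied here, strategic behavior removes this freedom entirely. General algorithms with guarantees will therefore need assumptions on the data distribution, richer access to the target, or running time that is superpolynomial in the dimension or the inverse margin.

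Our hard distributions are worst-case, and the LWE instances have exponentially small margin. The complexity under Gaussian features or at a fixed margin remains open, as does the case $p=1$. The restriction $p<\infty$ is necessary for the forecasting bound: under the $\ell_\infty$ cost, each effective classifier is linear in the $2d$ features $\max_{|u|\le\alpha}\pm\phi(x_i+u)$.

## A Background

**LWE assumption.** There are a polynomially bounded modulus $q=q(\ell)\ge8$ and an integer noise distribution, with $|e|<q/8$ except with negligible probability, for which the following holds. Let $s$ be uniform in $\mathbb Z_q^\ell$. No polynomial-size circuit family distinguishes polynomially many independent samples $(a,\langle a,s\rangle+e)$, with $a$ uniform in $\mathbb Z_q^\ell$, from uniform samples with non-negligible advantage. Regev [13] bases this on the worst-case quantum hardness of approximating lattice problems within polynomial factors.

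**Tools.** We use the following classical results.

- *Lagrange's formula.* If $Y=x+\tau\chi(Y)$ and $g,\chi$ are analytic, then for small $\tau$ we have $g(Y)=g(x)+\sum_{m\ge1}\frac{\tau^m}{m!}(g'\chi^m)^{(m-1)}(x)$.
- *Bernstein's inequality.* A polynomial of degree at most $m$ that is bounded by $1$ on $[-\rho,\rho]$ is bounded by $(1+2|t|/\rho)^m$ at every $t\in\mathbb C$.
- *Forster's bound* [6]. A real matrix whose sign pattern is $A\in\{\pm1\}^{N\times N'}$ has rank at least $\sqrt{NN'}/\|A\|_{\mathrm{op}}$.
- *Degree of parity* [12]. A polynomial threshold function computing the parity of $k$ bits has degree at least $k$.

## B Proofs

A quantity is *moderate* if it is at most $2^{k^{O(1)}}$. The letter $M$ denotes a moderate bound. It may change between occurrences, but never depends on a parameter that has not yet been fixed. Whenever we take a parameter "small enough", its reciprocal can be taken moderate. We write $\hat f=2f-1$.

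In proving Prop. 1 we may translate or reflect the argument of $\phi$, which changes only the gadget's values. We may also add a constant to $\phi$, which changes only $b$. An admissible non-affine $\phi$ is either analytic and non-affine on some interval, or piecewise affine with a corner.

### B.1 Proof of Lemma 1

By definition, $F(\tau)$ is the maximum over $u\in[-\alpha,\alpha]^d$ of
$$\mathcal L(u,\tau)=\sum_iw_i\phi(x_i+u_i)+\frac{\alpha^p-\|u\|_p^p}{p\tau^{p-1}}.$$
The last term is nonnegative for feasible $u$, so $V\le F(\tau)$.

Let $u^*$ be a maximizer at $\tau^*$. The function $F-\mathcal L(u^*,\cdot)$ is nonnegative and vanishes at $\tau^*$, so $\partial_\tau\mathcal L(u^*,\tau^*)=F'(\tau^*)=0$. This says that $\|u^*\|_p=\alpha$. Hence $V\ge\mathcal L(u^*,\tau^*)=F(\tau^*)$. ∎

### B.2 Proof of Proposition 1: a curved piece

After translating and reflecting, $\phi$ is analytic near $0$, with $\phi'(0)>0$ and $\phi''(0)\ne0$. Choose $\rho\in(0,1]$ so that $\phi$ is holomorphic, with $\operatorname{Re}\phi'>0$, on a neighborhood of the disc $|t|\le4\rho$. Put $\chi=(\phi')^{1/(p-1)}$, defining all its powers through the principal logarithm of $\phi'$. Then $\chi(0)>0$ and $\chi'(0)\ne0$.

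Let $T\le1$ be a small constant. For complex $|x|\le2\rho$ and $|\tau|\le T$, the map $Y\mapsto x+\tau\chi(Y)$ is a contraction of the disc $|Y|\le3\rho$. Its fixed point $Y(\tau,x)$ is holomorphic.

For real $|x|\le2\rho$ and $0<\tau\le T$, comparison with $u=0$ shows that any maximizer in (1) has $|u|^p=O(\tau^{p-1})$. After decreasing $T$, it satisfies $|u|<\min(\rho,\alpha)$, and the first-order condition reads $u=\tau\chi(x+u)$. Thus $x+u=Y$, and
$$\Phi=\phi(Y)-\tau\chi(Y)^p/p .$$
This formula extends $\Phi$ to a bounded holomorphic function on $|\tau|<T$, $|x|<2\rho$. Differentiating gives $\partial_\tau\Phi=(1-\frac1p)\chi(Y)^p$ and $\partial_x\Phi=\phi'(Y)$. By Lagrange's formula with $g=\chi^{p-1}$,
$$\partial_x\Phi(\tau,x)=\sum_{m\ge0}v_m(x)\tau^m,\qquad v_m=\frac{p-1}{(m+p-1)\,m!}\,\big(\chi^{m+p-1}\big)^{(m)}.\tag{2}$$
Cauchy's estimates give $|v_m|=O(T^{-m})$. Some $v_m$ may vanish identically, but two consecutive ones cannot both be too small.

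**Lemma 2.** *For $m\ge2$, at least one of $|v_m|$ and $|v_{m+1}|$ reaches $m^{-O(m)}$ on $I=[-\rho,\rho]$.*

*Proof.* Let $\nu=m+p-1$. Let $\eta$ be the maximum on $I$ of $|(\chi^\nu)^{(m)}|$ and $|(\chi^{\nu+1})^{(m+1)}|$. It suffices to show $\eta\ge m^{-O(m)}$, so assume $\eta\le1$.

Let $P$ and $Q$ be the Taylor polynomials at $0$ of $\chi^\nu$ and $\chi^{\nu+1}$, of orders $m-1$ and $m$. On $I$, they and their first derivatives are within $\eta$ of the corresponding functions. The polynomial
$$W=(\nu+1)P'Q-\nu PQ'$$
would vanish if $P,Q$ were replaced by $\chi^\nu,\chi^{\nu+1}$. Hence $|W|\le e^{O(m)}\eta$ on $I$. By Bernstein's inequality, a bound of the same form holds on the disc $|t|\le2R$, where $R=\chi(0)/|\chi'(0)|$.

The polynomial $PQ$ has fewer than $2m$ zeros. So some $R'\in[R,2R]$ is at distance at least $R/(4m)$ from all their moduli. For each zero $\zeta$ and $|t|=R'$ we then have $|1-t/\zeta|\ge1/(16m)$, as is seen by treating $|\zeta|\le4R$ and $|\zeta|>4R$ separately. Thus $|PQ|\ge\chi(0)^{2\nu+1}(16m)^{-2m}$ on this circle. Let $N_P$ and $N_Q$ count the zeros of $P$ and $Q$ inside it. The argument principle gives
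$$\big|(\nu+1)N_P-\nu N_Q\big|=\Big|\frac1{2\pi i}\oint_{|t|=R'}\frac{W}{PQ}\,dt\Big|\le m^{O(m)}\eta .$$

We claim that the left side is at least $1$. Summing over the at most $m-1$ zeros of $P$,
$$\Big|\sum1/\zeta\Big|=|P'(0)/P(0)|=\nu/R>(m-1)/R .$$
So some zero has modulus below $R$, and $1\le N_P\le m-1$. If $N_Q\le N_P$, then $(\nu+1)N_P-\nu N_Q\ge N_P\ge1$. Otherwise this quantity is at most $N_P-\nu\le-p$. ∎

**Step 1: a quadratic minimum.** The *anchor* consists of $N_0$ coordinates with scale $1$ and value $0$. Its function (1), denoted $A_0$, satisfies
$$A_0'(\tau)=(1-\tfrac1p)\,\tau^{-p}\big(N_0Y(\tau,0)^p-\alpha^p\big).$$
We have $Y(0,0)=0$ and $\partial_\tau Y(0,0)>0$. So for a large constant $N_0$ there is $\bar\tau\in(0,T/4)$ with $A_0'(\bar\tau)=0$ and $A_0''(\bar\tau)>0$.

For $j=0,\dots,k$, Lemma 2 provides $m_j\in\{2j+2,2j+3\}$ and $t_j\in I$ such that $1/|v_{m_j}(t_j)|$ is moderate. Put $L=2k+4$, and let $\omega\le1/L$ be a parameter to be fixed in Step 2. The *template* has one coordinate for each pair $(j,l)$ with $0\le j\le k$ and $1\le l\le L$. That coordinate has scale $l\omega$ and value $t_j$.

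Let $A$ be the function (1) of the anchor together with $1+k+k^2$ templates. On $|\tau|<T$ we have $|A-A_0|=O(k^4(L\omega)^{p-1})$. For all small enough $\omega$, Cauchy's estimates therefore give a critical point $\tau_0\in[0.9\bar\tau,1.1\bar\tau]$ of $A$ such that, with $b=A(\tau_0)$,
$$A(\tau_0+s)=b+s^2a(s).\tag{3}$$
Here $a$ is holomorphic and $O(1)$ on $|s|\le\sigma$, and $a\ge c$ on $[-\sigma,\sigma]$. The constants $c>0$ and $\sigma\in(0,\bar\tau/4]$ do not depend on $k$ or $\omega$.

**Step 2: prescribing Taylor coefficients.** Shift the values of one template by a real vector $\delta$ with $\|\delta\|_\infty\le\rho/2$. Writing $\tau=\tau_0+s$, this adds to (3) the function
$$G_\delta(s)=\sum_{j,l}(l\omega)^{p-1}\big[\Phi(l\omega\tau,t_j+\delta_{jl})-\Phi(l\omega\tau,t_j)\big].$$
Let $J(\delta)\in\mathbb R^{k+1}$ list its Taylor coefficients at $s=0$ of orders $0,\dots,k$. We show that, for a suitable $\omega$, the image of $J$ contains a ball of radius $1/M$ about the origin.

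For each $j$, solve the Vandermonde system
$$\sum_{l=1}^L\lambda_{jl}\,l^m=\mathbb 1\{m=m_j\}\qquad(0\le m<L).$$
By Cramer's rule the $|\lambda_{jl}|$ are moderate. Consider the direction whose $(j,l)$ entries, for this $j$, are $\lambda_{jl}(l\omega)^{1-p}\omega^{-m_j}/v_{m_j}(t_j)$, and whose other entries are zero. By (2), the derivative of $G_\delta$ at $\delta=0$ in this direction is
$$\tau^{m_j}+\sum_{m\ge L}\frac{v_m(t_j)}{v_{m_j}(t_j)}\,\omega^{m-m_j}\tau^m\sum_l\lambda_{jl}l^m.$$
For $|s|\le\sigma$ we have $|\tau|\le T/2$, so $|v_m\tau^m|=O(2^{-m})$. Also $\omega^{m-m_j}L^m\le L^L\omega$ for $m\ge L>m_j$. Hence the series, and its Taylor coefficients up to order $k$, are at most $M\omega$ in absolute value.

The Taylor coefficients of the leading terms form the matrix $\big(\binom{m_j}{i}\tau_0^{m_j-i}\big)_{0\le i,j\le k}$. The integer matrix $\big(\binom{m_j}i\big)$ has determinant $\prod_{i<j}(m_j-m_i)/\prod_i i!\neq0$, and $\tau_0=\Theta(1)$. So the first matrix has an inverse of moderate norm, uniformly in $\omega$. Fix $\omega$ small enough that adding the series at most doubles this norm. Then $J'(0)$ has a right inverse $\Lambda$ of moderate norm.

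By Cauchy's estimates, the second derivatives of $J$ are moderate. For a suitable $M$ and any $\|g\|_\infty\le1/(4M)$, the map
$$\theta\mapsto g+\theta-J(\Lambda\theta)$$
is therefore a $\frac12$-contraction of the ball $\|\theta\|_\infty\le1/(2M)$ into itself. Its fixed point satisfies $J(\Lambda\theta)=g$, as required.

**Step 3: completing the square.** Let
$$\Pi(t)=\hat f(k)\prod_{0\le j<k:\ f(j)\ne f(j+1)}4\,(t-j-\tfrac12).$$
This polynomial has degree at most $k$ and moderate coefficients. It satisfies $\hat f(z)\Pi(t)\ge1$ whenever $|t-z|\le\frac14$.

Fix $\mu>0$ small enough. For all small enough $\epsilon$, Step 2 gives shifts $\delta^0,\delta^1,\delta^2$ such that $G_{\delta^0},G_{\delta^1},G_{\delta^2}$ agree through order $k$ with
$$\mu\epsilon^k\,\Pi(s/\epsilon),\qquad-2\epsilon s\,a(s),\qquad\epsilon^2a(s),$$
respectively. By Cauchy's estimates, the remainders are at most $M|s|^{k+1}$ for $|s|\le\sigma/2$.

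Let the core be the anchor together with a template shifted by $\delta^0$. For $i=1,2$, let block $i$ be a template that is unshifted when off and shifted by $\delta^i$ when on. Then
$$F_z(\tau_0+s)=A(\tau_0+s)+G_{\delta^0}(s)+zG_{\delta^1}(s)+z^2G_{\delta^2}(s).$$
For $|t|\le k+1$, equation (3) gives
$$F_z(\tau_0+\epsilon t)-b=\epsilon^2a(\epsilon t)(t-z)^2+\mu\epsilon^k\Pi(t)+E,\qquad|E|\le M\epsilon^{k+1}.\tag{4}$$
Since $k\ge3$, we can fix $\epsilon$ small enough that, throughout this range,
$$|E|\le\mu\epsilon^k/2\qquad\text{and}\qquad|\mu\epsilon^k\Pi(t)+E|<c\epsilon^2/32 .$$

The right side of (4) exceeds $c\epsilon^2/32$ at $t=z\pm\frac14$, and is below this value at $t=z$. Its minimum over $|t-z|\le\frac14$ is thus attained in the interior, and equals $V_z-b$ by Lemma 1. If $f(z)=1$, this minimum is at least $\mu\epsilon^k/2$. If $f(z)=0$, taking $t=z$ shows that it is at most $-\mu\epsilon^k/2$. Finally, $\mu\epsilon^k\ge2^{-k^{O(1)}}$, and the minimizing $\tau$ is at most $T\le1$. ∎

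### B.3 Proof of Proposition 1: a corner

Change the sign of $\phi$ if necessary so that the corner is concave. Then reflect if necessary so that its left slope is positive. After scaling and translating, $\phi(t)=t$ on $[-\rho,0]$ and $\phi(t)=\beta t$ on $[0,\rho]$, where $\beta<1$. Choose $\theta\in(0,1)$ with $\theta^{p-1}\ge\beta$.

Let $T\le1$ be a small constant, and let $0<\tau\le T$ and $\theta\tau\le\kappa\le\rho/2$. As in B.2, the maximizer defining $\Phi(\tau,-\kappa)$ has $|u|<\min(\rho/2,\alpha)$. On that range the objective is concave, and its maximum is at $u=\min(\tau,\kappa)$. Hence $\Phi(\tau,-\kappa)$ equals
$$\Psi(\tau,\kappa)=\begin{cases}-\kappa+(1-\frac1p)\tau,&\tau\le\kappa,\\[2pt]-\kappa^p\tau^{1-p}/p,&\tau\ge\kappa.\end{cases}$$
This function is continuously differentiable, with $\partial_\tau\Psi=(1-\frac1p)\min(\tau,\kappa)^p\tau^{-p}$. For $\kappa=\Theta(1)$ and $\tau$ near $\kappa$,
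$$\Psi(\tau,\kappa)=-\kappa+(1-\tfrac1p)\tau-\tfrac{p-1}{2\kappa}(\tau-\kappa)_+^2+O(|\tau-\kappa|^3).\tag{5}$$
A coordinate with scale $\omega\le1$ and value $-\omega\kappa$ contributes $\omega^p\Psi(\tau,\kappa)$ to $F$. We say that it has *mass* $\omega^p$ and *position* $\kappa$.

**Step 1: representing $f$.** The functions $1$ and $(z-j)_+^2$, for $0\le j<k$, form a unit triangular integer basis for functions on $\{0,\dots,k\}$. So $\hat f$ has moderate coefficients in this basis. On the same set,
$$\sum_{j<k}(z-j)_+^2=z(z+1)(2z+1)/6 .$$
Adding and subtracting a moderate multiple of this identity gives
$$\hat f(z)=e_0+e_1z+e_2z^2+e_3z^3-\sum_{j<k}c_j(z-j)_+^2,\tag{6}$$
with moderate coefficients and all $c_j>0$.

**Step 2: the core and the off values.** Let $\tau_0=\min(T/2,\alpha/2,\rho/8)$. Each block has two coordinates of mass $1/(8k^2)$, with off positions $\kappa_+=2\tau_0$ and $\kappa_-=(1+\theta)\tau_0/2$. All copies together have mass at most $\frac12$. Near $\tau_0$, the budget term in (1) and the off blocks sum to an affine function plus $D\tau^{1-p}/p$, where $D\in[\alpha^p/2,\alpha^p]$. Put $a=D(p-1)\tau_0^{-p-1}/2=\Theta(1)$.

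For each $j<k$, the core has a coordinate at position $\tau_0+\epsilon j$ with mass $2\tau_0a\mu c_j/(p-1)$. We require $\mu$ to be small enough that these masses sum to at most $\frac12$. Now
$$F_0'(\tau_0)=(1-\tfrac1p)\,\tau_0^{-p}\Big(\sum_i\mathrm{mass}_i\cdot\min(\tau_0,\kappa_i)^p-\alpha^p\Big),$$
and the sum so far is at most $\tau_0^p<\alpha^p$. Add $O(1)$ core coordinates at position $\kappa_+$, each of mass at most $1$, to make $F_0'(\tau_0)=0$. Their contributions are affine near $\tau_0$. By (5), for $|t|\le k+1$,
$$F_0(\tau_0+\epsilon t)=F_0(\tau_0)+a\epsilon^2\Big[t^2-\mu\sum_jc_j(t-j)_+^2\Big]+O(M\epsilon^3).$$

**Step 3: the on values.** Perturbing the two positions of a block adds $g_0+g_1\tau^{1-p}$ to $F$ near $\tau_0$. Any $g_0,g_1$ of size at most a small constant times $k^{-2}$ can be obtained. Thus, for any affine function of $t$ with moderate coefficients and all small enough $\epsilon$, we can add $a\epsilon^2$ times that function, with error $O(M\epsilon^3)$.

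Use the function $-2t+\mu e_1$ for the first block and $1+\mu e_2+\mu e_3t$ for the second. With $b=F_0(\tau_0)-a\epsilon^2\mu e_0$, we obtain
$$\frac{F_z(\tau_0+\epsilon t)-b}{a\epsilon^2}=(t-z)^2+\mu U_z(t)+O(M\epsilon),$$
where
$$U_z(t)=e_0+e_1z+z^2(e_2+e_3t)-\sum_jc_j(t-j)_+^2 .$$
By (6), $U_z(z)=\hat f(z)$. The functions $U_z$ have a common moderate Lipschitz constant $\Gamma\ge1$ on $|t|\le k+1$. Fix $\mu\le1/(8\Gamma^2)$, and then fix $\epsilon$ so that the error term is at most $\mu/4$.

On $|t-z|\le1$, the function $(t-z)^2+\mu U_z(t)$ equals $\mu\hat f(z)$ at the center and is at least $\frac34$ at both ends. Everywhere on this interval it is at least $\mu\hat f(z)-\mu^2\Gamma^2/4\ge\mu\hat f(z)-\mu/32$. So $F_z$ has an interior minimum there, at some $\tau\le1$. Lemma 1 gives $\hat f(z)(V_z-b)\ge a\epsilon^2\mu/2$. ∎

### B.4 Proof of Theorem 1

Replacing $\phi$ by a nonzero multiple does not change $H_d^\phi$, so we may use the gadget of Prop. 1. The point $\iota(\xi)$ contains

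- the core;
- for each $i\in[n]$, a first block, which is on exactly when $\xi_i=1$;
- for each $(i,j)\in[n]^2$, a second block, which is on exactly when $\xi_i\xi_j=1$.

This uses $O(k^2n^2)$ coordinates. Any remaining coordinates are set to zero.

The classifier $h^S$ has threshold $b$. It uses the gadget's weights on the core and on the blocks indexed by $S$ and $S\times S$, and weight zero elsewhere. Its active coordinates at $\iota(\xi)$ form configuration $z=\sum_{i\in S}\xi_i$, so the best score is $V_z$.

The weights sum to $O(k^4)$ and $\phi$ is locally Lipschitz. Hence, on bounded sets, the best score is $O(k^4)$-Lipschitz in $x$ for the $\ell_\infty$ norm. For a large integer $C$, the gap in Prop. 1 survives both rounding the values to multiples of $2^{-k^C}$ and a further perturbation of that size. ∎

### B.5 Proofs of Theorem 2 and Corollary 1

The affine case was shown in Sec. 3.

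**Part (a).** Given a sample $(a,t)\in\mathbb Z_q^\ell\times\mathbb Z_q$, draw a uniform bit $y$. Form a string $\xi$ by writing each of the following residues in unary, in its own group of $q$ bits:
$$t+y\lfloor q/2\rfloor\bmod q,\qquad\text{and}\qquad -va_i\bmod q\quad(i\in[\ell],\ v\in\mathbb Z_q).$$
Thus $n=q+\ell q^2$. For a secret $s$, let $S$ consist of the first group and the groups $(i,s_i)$. Its size is $k=(\ell+1)q$ for every $s$. If $t=\langle a,s\rangle+e$, then
$$\sum_{i\in S}\xi_i\equiv e+y\lfloor q/2\rfloor\pmod q.$$

Let $f(z)=1$ exactly when $z\bmod q\in(q/4,3q/4)$, and apply Thm. 1. Then $h^S_\Delta(\iota(\xi))=y$ whenever $|e|<q/8$. The dimension and bit length are polynomial in $\ell$, and $\iota$ has a polynomial-size circuit that does not depend on $s$.

Train a forecaster on pairs $(\iota(\xi),y)$, enforcing its time bound, and test it on a fresh pair. For LWE samples, the pairs are within negligible statistical distance of a realizable instance. For uniform samples, $y$ is independent of $\xi$, so the prediction is correct with probability exactly $\frac12$. A forecaster with error $\frac12-1/\mathrm{poly}(d)$ would therefore contradict LWE.

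**Parts (b) and (c).** Take $f(z)=z\bmod2$ and $x=\iota(\xi)$ for uniform $\xi$. The $N=\binom nk$ functions $\mathrm{par}_S(\xi)=(-1)^{\sum_{i\in S}\xi_i}$ are orthonormal. Put $K=N^{1/4}$.

Write a query as $Q_0(x)+(-1)^yQ_1(x)$, where $|Q_1|\le1$. Its mean under the target $h^S$ is $\mathbb EQ_0+\langle Q_1\circ\iota,\mathrm{par}_S\rangle$. By Bessel's inequality, $\mathbb EQ_0$ is a valid answer for all but at most $K^2$ sets $S$. Let the oracle give this answer whenever it is valid.

Fix the algorithm's randomness, and let $h$ be its output when it receives only such answers. The strategic error of $h$ is
$$\tfrac12-\tfrac12\big\langle(-1)^{h_\Delta\circ\iota},\mathrm{par}_S\big\rangle .$$
This is at most $\frac12-\frac1K$ for at most $K^2$ sets $S$. For uniform $S$, the success probability is thus at most $(K+1)K^2/N\le2/K$. Averaging over the algorithm's randomness, the same bound holds for some fixed $S$.

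For (b), take $n=2k$ with $k=\Theta(d^{1/4})$, so that $N\ge2^k$. For (c), let $k\to\infty$ slowly enough that $2^{-k^C}\ge\gamma(d)$ and $k\le d^{1/8}$, and take $n=\lfloor\sqrt{d/C}/k\rfloor$. Then $N\ge(n/k)^k=d^{\Omega(k)}$. ∎

**Corollary 1.** Use the parameters of (b). The matrix $(\mathrm{par}_S(\xi))$ has $N$ orthogonal rows of norm $2^{n/2}$. A feature map of dimension $D$ as in the statement gives, after slightly shifting the thresholds, a matrix of rank at most $D+1$ with this sign pattern. Forster's bound gives $D+1\ge\sqrt N$.

Next, a polynomial of degree $m$ in $x$ has degree at most $2m$ in $\xi$ after composition with $\iota$. If its threshold represents $h^S_\Delta$, then it computes a parity of $k$ bits, so $2m\ge k$. ∎

### B.6 Proof of Theorem 3

**Classification.** That $\mathcal V$ consists of polynomials follows from [1]; we include a direct argument. Being finite-dimensional and translation invariant, $\mathcal V$ is preserved by mollification. A sufficiently narrow mollifier acts on $\mathcal V$ close to the identity, and so is onto. Thus $\mathcal V$ consists of smooth functions and is closed under directional derivatives.

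The operators $\partial_v$ on $\mathcal V$ commute. They can therefore be triangularized together over $\mathbb C$, with diagonal entries that are linear in $v$. For unit vectors $v$ they are all conjugate, so each diagonal entry takes finitely many values on the sphere. Since $d\ge2$, each entry is zero. Hence the derivatives are nilpotent and $\mathcal V$ consists of polynomials.

By differentiating and rotating a non-constant member, $\mathcal V$ contains all affine functions. Suppose it contains a quadratic form that is not a multiple of $\|x\|^2$. Subtracting the rotational average gives a nonzero traceless form. The orthogonal group acts irreducibly on traceless forms, so $\mathcal V$ has type 3.

Otherwise $\mathcal V$ has no member of degree at least three. Indeed, differentiation would produce a member of degree exactly three. Its leading form $g$ would satisfy $\partial_ig=\lambda_i\|x\|^2$ for all $i$. Equality of mixed partial derivatives gives $\lambda_ix_j=\lambda_jx_i$, so $g=0$, a contradiction. Thus $\mathcal V$ has type 1 or type 2. Type 1 was handled in Sec. 3.

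**Type 3.** It suffices to prove Thm. 1 with harmonic scores, since B.5 uses nothing else. Take the construction of B.4 for $\phi(t)=-t^2$, before rounding, in dimension $d_0$. Its weights lie in $[0,1]$. Append $2d_0$ coordinates $x'$ with value zero, and add to the score the term $\lambda\|x'\|^2$, where
$$\lambda=\frac{\sum_iw_i}{2d_0}\le\frac12 .$$
The new score is harmonic.

Choose $\tau\le1$ with $V_z=F_z(\tau)$. Any feasible move $(u,u')$ satisfies $\lambda\|u'\|^2\le(\alpha^2-\|u\|^2)/(2\tau)$. Its score is therefore at most $\mathcal L(u,\tau)\le F_z(\tau)=V_z$, and $V_z$ is attained with $u'=0$. So the best score is unchanged. The total absolute weight has only doubled, and the rounding argument of B.4 still applies.

**Type 2.** The class consists of closed balls, complements of open balls, halfspaces and trivial sets. It contains all its effective classifiers. Linear programming in the features $(x,\|x\|^2)$ is therefore an efficient forecaster.

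For hardness, take a 3-CNF formula on $d\ge16$ variables, with three distinct variables in each clause. Put $\beta=\alpha/\sqrt d$ and $\eta=1/(100d)$. Choose $O(\log d)$-bit numbers $t\in(2\beta,2\beta(1+\eta)]$ and $\rho\in[\beta,1.5\beta]$. Label the origin positive, and label the following points negative:

- $\pm te_i$ for each standard basis vector $e_i$;
- $\rho\sigma$ for each clause, where $\sigma\in\{0,\pm1\}^d$ is the falsifying assignment of its three variables.

Suppose the formula is satisfiable, and let $v\in\{\pm\beta\}^d$ encode a satisfying assignment. Then $\|v\|=\alpha$. For a negative point $x$, the quantity $\|v-x\|^2-\alpha^2$ is at least $t^2-2t\beta>0$ or $3\rho^2-2\rho\beta>0$, according to its kind. So accepting a sufficiently small ball around $v$ realizes the labels strategically.

Conversely, suppose $\|v\|\le\alpha$ and $\|v-x\|>\alpha$ for all negative $x$. With $D=\alpha^2-\|v\|^2\ge0$, this says that
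$$2\langle v,x\rangle<\|x\|^2-D\qquad\text{for all negative }x.\tag{7}$$
The points $\pm te_i$ give $|v_i|<t/2-D/(2t)$. Since $d\ge16$,
$$\alpha-D/\alpha\le\|v\|<\sqrt d\Big(\frac t2-\frac D{2t}\Big)\le\alpha(1+\eta)-2D/\alpha .$$
Hence $D<\eta\alpha^2$, and for every $i$,
$$v_i^2>\alpha^2(1-\eta)-(d-1)\beta^2(1+\eta)^2\ge\beta^2-4\eta\alpha^2=0.96\,\beta^2 .$$
If the signs of $v$ falsified a clause, we would have $\langle v,\sigma\rangle>2.9\beta$. But (7) gives $\langle v,\sigma\rangle<1.5\rho\le2.25\beta$. So the signs of $v$ satisfy the formula.

Run a strategic learner on the uniform distribution over these $m$ labeled points, with $\varepsilon=1/(2m)$. If the formula is satisfiable, then with probability at least $\frac12$ the learner succeeds on every point. In that event $v=r(0)$ is accepted, lies within $\alpha$ of the origin, and is out of reach of every negative point. Its signs form a satisfying assignment, which can be checked directly. An efficient strategic learner would therefore place 3-SAT in RP. ∎
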